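# Continuous-Time Mean-Variance Portfolio Selection with Unknown Drift: A Convex-Geometric Framework

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the continuous-time mean-variance model when the interest rate and volatility are known, but the appreciation rates are unknown deterministic functions of time that must be learned from a single price path. For the quadratic problem with a fixed target, we determine which costs are attainable simultaneously for all drifts. The logarithm of the cost has three terms: the classical value, one half of the squared error of an initial guess, and a learning cost described by the intrinsic volumes of a convex set. The first two terms are exact. The third is determined up to universal constants, independent of the horizon and the number of stocks. For every symmetric, star-shaped set of drifts, this gives the minimax efficient frontier to the same precision. Learning can be much more expensive than under logarithmic utility: a risk premium that disappears at one unknown date has a learning cost of order $T^{1/3}$, as opposed to $O(\log T)$.

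**Key Words.** Continuous time, Mean-variance, Efficient frontier, Unknown drift, Minimax regret, Intrinsic volumes.

**AMS Classification.** Primary 91G10, Secondary 93E20, 62C20, 52A39.

## 1. Introduction

Zhou and Li [25] obtained the continuous-time Markowitz frontier in closed form. Following Li and Ng [13], they embedded the problem into one of minimizing the mean squared distance of terminal wealth from a target. If $\theta(\cdot)$ is the risk premium per unit of volatility and $\|\theta\|^2=\int_0^T|\theta(t)|^2dt$, then the slope $k$ of their capital market line satisfies
$$1+k^2=e^{\|\theta\|^2}.\tag{1.1}$$
The efficient portfolio uses the whole function $\theta(\cdot)$. Expected returns, however, are hard to estimate even when they are constant [16]. One would therefore like to know how much of (1.1) is available to an investor who only sees prices.

Three approaches to this question are common. The Bayesian approach puts a prior on the drift and filters it [24], [7]; see [3] for an ambiguity-averse version. The robust approach optimizes against the least favorable drift [10]. Reinforcement learning [23] improves a policy over repeated episodes, and Huang, Jia and Zhou [9] prove a sublinear Sharpe-ratio regret bound for it in a Black–Scholes market. These works do not determine what one portfolio can achieve on one path, simultaneously for all drifts in a general class.

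For logarithmic utility the corresponding question is well understood. Universal portfolios [6] are a form of universal coding, and Mourtada [17] has characterized both the expected and the pathwise coding regret of an arbitrary Gaussian location model. For a convex model, the pathwise regret is the logarithm of the sum of its suitably scaled intrinsic volumes.

The purpose of this paper is to give an answer of the same generality for the mean-variance problem. We assume throughout that the interest rate and volatility are known, that the drift is deterministic, and that trading is unconstrained. Let $J(\theta)$ be the normalized mean squared distance from the target when the true premium is $\theta$. Our main result, Theorem 5.1, shows that the best attainable *functions* $J(\cdot)$ have the form
$$\log J(\theta)=-\|\theta\|^2+\tfrac12\|\theta-\theta_0\|^2+(\text{learning cost at }\theta-\theta_0).$$
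Here $\theta_0$ is a guess, and the possible learning costs are given, up to universal constants, by an explicit formula involving a convex set. Every portfolio is subject to a lower bound of this form, and every such bound is matched by an explicit portfolio. Theorem 6.1 deduces the minimax value of the slope $k$, to the same precision, for symmetric star-shaped sets of drifts. In general the answer is equivalent to neither of the two coding regrets, even after passing to the convex hull.

Several of the ideas used here come from elsewhere. The factor $\frac12$ is the one in Stein's lemma on hypothesis testing, since $\frac12\|\theta\|^2$ is a relative entropy. The link between Gaussian small ball probabilities and covering numbers is due to Kuelbs and Li [12]. Mourtada [18] has recently characterized small ball probabilities using the Blaschke–Santaló inequality, in a form due to [1], together with its reverse [4]. Our two geometric lemmas use the same tools, and we claim no novelty for them. The contribution is the description of all attainable costs, including the construction of a convex set from an arbitrary portfolio, and its transfer to the efficient frontier.

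Section 2 formulates the problem, and Section 3 reduces it to an auxiliary problem with a fixed target. Section 4 proves two general Gaussian inequalities, which Section 5 uses to solve the auxiliary problem. Section 6 derives the frontier and gives examples. Section 7 concludes.

## 2. Problem Formulation

There are a bond with interest rate $r(t)$ and $m$ stocks with appreciation rates $b(t)$ and volatility matrix $\sigma(t)$. The functions $r$, $\sigma$ and $\sigma^{-1}$ are deterministic, bounded and known. The function
$$\theta=\sigma^{-1}(b-r\mathbf 1)\in H:=L^2(0,T;R^m)$$
is unknown. Observing prices is equivalent to observing $X_t=W_t+\int_0^t\theta(s)ds$, where $W$ is a Brownian motion. If $u(t)$ is the vector of amounts held in the stocks, wealth satisfies
$$dx(t)=r(t)x(t)\,dt+u(t)'\sigma(t)\,dX_t,\qquad x(0)=x_0.\tag{2.1}$$

We work on the path space of $X$. Let $Q$ be Wiener measure, with expectation $E$. Write
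$$X(h)=\int_0^Th(t)'dX_t,\qquad L_h=e^{X(h)-\|h\|^2/2},\qquad h\in H.$$
When the premium is $\theta$, the law of $X$ is $P_\theta=L_\theta Q$, with expectation $E_\theta$.

**Notation.** The letters $c,C$ denote positive universal constants, and $a\asymp b$ means $ca\le b\le Ca$. We write $N(K,\varepsilon)$ for the least number of balls of radius $\varepsilon$ that cover $K$. A set $\Theta\subset H$ is *symmetric* if $\Theta=-\Theta$, and *balanced* if $\lambda\Theta\subset\Theta$ whenever $|\lambda|\le1$. Sets of drifts are assumed nonempty.

**Definition 2.1.** A portfolio is *admissible* if it is progressively measurable for the augmented filtration of $X$ and $E_\theta\int_0^T|u|^2dt<\infty$ for at least one $\theta\in H$.

Let $\bar x=x_0e^{\int_0^Tr\,dt}$ and let $G=x(T)-\bar x$ be the excess gain. For an admissible portfolio, the Cauchy–Schwarz inequality gives $E(\int_0^T|u|^2dt)^{1/2}<\infty$, and hence $EG=0$. Conversely, suppose that $G$ has all moments under $Q$ and $EG=0$. By martingale representation and the Burkholder–Davis–Gundy inequality, $G$ is the gain of a portfolio that is square integrable under *every* $P_\theta$. All portfolios constructed below are of this kind.

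The *price of risk* earned by a portfolio is
$$k_\theta=\frac{(E_\theta G)^+}{\sqrt{\operatorname{Var}_\theta G}},$$
with $k_\theta=0$ if $G=0$ or $G\notin L^2(P_\theta)$. Ignorance of just the sign of $\theta$ already halves the exponent in (1.1).

**Proposition 2.1.** *Every admissible portfolio satisfies $\min(k_\theta^2,k_{-\theta}^2)\le e^{\|\theta\|^2/2}$ for all $\theta\in H$.*

*Proof.* We may assume that both prices of risk are positive. Let $\mu_\pm$ and $s_\pm$ be the mean and standard deviation of $G$ under $P_{\pm\theta}$. Put $w_\pm=e^{\pm X(\theta)}/(2\cosh X(\theta))$. Then $w_++w_-=1$, and by symmetry
$$Ew_\pm=\tfrac12,\qquad E\big[w_\pm^2/L_{\pm\theta}\big]=\tfrac14e^{\|\theta\|^2/2}E\big[1/\cosh X(\theta)\big]\le\tfrac14e^{\|\theta\|^2/2}.$$
Since $EG=0$, the Cauchy–Schwarz inequality gives
$$\tfrac12(\mu_++\mu_-)=\sum_\pm E[w_\pm(\mu_\pm-G)]\le\tfrac12e^{\|\theta\|^2/4}(s_++s_-).\qquad\square$$

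We measure performance against this benchmark.

**Definition 2.2.** The *learning cost* of a balanced set $\Theta$ is
$$\Lambda(\Theta)=\inf_u\ \sup_{\theta\in\Theta}\Big\{\tfrac12\|\theta\|^2-\log(1+k_\theta^2)\Big\},\tag{2.2}$$
where the infimum is over admissible portfolios.

Since $0\in\Theta$ and $k_0=0$, we have $\Lambda(\Theta)\ge0$.

## 3. Reduction to an Auxiliary Problem

Fix a target $\gamma>\bar x$ and set
$$Y=\frac{\gamma-x(T)}{\gamma-\bar x},\qquad J(\theta)=E_\theta Y^2.$$
The budget constraint is $EY=1$, so the attainable functions $J(\cdot)$ do not depend on $\gamma$. When $\theta$ is known, minimizing $J(\theta)$ is the auxiliary problem of [25], and its value is $e^{-\|\theta\|^2}$. For symmetric $\Theta$ define
$$\Lambda_A(\Theta)=\inf_u\sup_{\theta\in\Theta}\Big\{\log J(\theta)+\tfrac12\|\theta\|^2\Big\}=\inf_u\sup_{\theta\in\Theta}\log E\big[Y^2e^{X(\theta)}\big].\tag{3.1}$$

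The embedding argument of [25] selects a target that depends on $\theta$, so it does not apply here. Nevertheless, a single target is enough up to constants.

**Theorem 3.1.** *For every balanced $\Theta$,*
$$\Lambda(\Theta)\le\Lambda_A(\Theta)\le13\Lambda(\Theta)+100.$$

*Proof.* Suppose $J(\theta)<\infty$. If $E_\theta G\le0$, then $J(\theta)\ge1$. Otherwise $J(\theta)\ge\min_aE_\theta(1-aG)^2=1/(1+k_\theta^2)$. Thus in all cases
$$1+k_\theta^2\ge1/J(\theta),\tag{3.2}$$
which gives the first inequality.

For the second, suppose that a portfolio satisfies $1+k_\theta^2\ge e^{\|\theta\|^2/2-\ell}$ on $\Theta$, where $\ell\ge0$. Put $\rho^2=2\ell+12$. If $\Theta$ has no point of norm $\rho$, it lies in the ball of radius $\rho$, and $Y=1$ gives $\Lambda_A\le\ell+6$. Otherwise let $\mu(\theta)=E_\theta G$ and
$$\mu_*=\inf\{\mu(\theta):\theta\in\Theta,\ \|\theta\|=\rho\}.$$

We first follow the mean along rays. If $\theta\in\Theta$ and $\|\theta\|\ge\rho+i$ for an integer $i\ge0$, then $k_\theta^2\ge e^{6+3i}-1\ge400\cdot16^i$. For $\|\theta'-\theta\|\le1$ it follows that
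$$|\mu(\theta')-\mu(\theta)|=\big|\operatorname{Cov}_\theta(G,L_{\theta'}/L_\theta)\big|\le\frac{\sqrt{e-1}}{k_\theta}\,\mu(\theta)\le0.07\cdot4^{-i}\mu(\theta).$$
Moving outward from the sphere of radius $\rho$ in unit steps, the last one possibly shorter, we obtain
$$\mu(\theta)\ge\mu_*/2\qquad(\theta\in\Theta,\ \|\theta\|\ge\rho).\tag{3.3}$$

Next, for $\theta\in\Theta$ of norm $\rho$, Hölder's inequality gives
$$\|G\|_{L^{4/3}(Q)}\le(E_\theta G^2)^{1/2}(EL_\theta^{-2})^{1/4}\le\sqrt2\,e^{3\rho^2/4}\mu(\theta).$$
The same bound therefore holds with $\mu_*$ in place of $\mu(\theta)$, and in particular $\mu_*>0$. Let $A=\{G\le\mu_*/4\}$. From $EG=0$ we get
$$\tfrac14\mu_*(1-Q(A))\le E[|G|1_A]\le\sqrt2\,e^{3\rho^2/4}\mu_*Q(A)^{1/4}.$$
Hence $Q(A)\ge2^{-14}e^{-3\rho^2}$, and so $-2\log Q(A)\le12\ell+92$.

Now take the portfolio with $Y=1_A/Q(A)$, for which $J(\theta)=P_\theta(A)/Q(A)^2$. If $\theta\in\Theta$ and $\|\theta\|\ge\rho$, then (3.3) and Chebyshev's inequality give
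$$P_\theta(A)\le4/k_\theta^2\le8e^{\ell-\|\theta\|^2/2}.$$
If $\|\theta\|<\rho$, then $P_\theta(A)\le1\le e^{\ell+6-\|\theta\|^2/2}$. In both cases $\log J(\theta)+\frac12\|\theta\|^2\le13\ell+100$. $\square$

We next show that every portfolio contains an implicit guess of the drift. Call a probability density $f$ with respect to $Q$ *centered* if $\kappa(f):=E[f\log f]<\infty$ and $E[fX(h)]=0$ for all $h\in H$. Define
$$R_f(\eta)=\log E\big[f^2e^{X(\eta)}\big].$$
This function is convex. For centered $f$, Jensen's inequality under $fQ$ and the Cauchy–Schwarz inequality under $Q$ give, respectively,
$$0\le\kappa(f)\le R_f(\eta),\qquad E\big[fe^{X(\eta)/2}\big]\le e^{R_f(\eta)/2}.\tag{3.4}$$

For $\theta_0\in H$ put
$$\tilde X_t=X_t+\int_0^t\theta_0(s)ds,\qquad Y_{\theta_0,f}=L_{-\theta_0}\,f(\tilde X).$$

**Lemma 3.1.** *For every density $f$ we have $EY_{\theta_0,f}=1$ and*
$$\log E_\theta Y_{\theta_0,f}^2=-\|\theta\|^2+\tfrac12\|\theta-\theta_0\|^2+R_f(\theta-\theta_0).\tag{3.5}$$
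*For every admissible portfolio there are $\theta_0\in H$ and a centered $f$ such that $|Y|\ge Y_{\theta_0,f}$.*

*Proof.* Under $P_{-\theta_0}$ the process $\tilde X$ is a Brownian motion, so $EY_{\theta_0,f}=1$. With $\eta=\theta-\theta_0$,
$$E_\theta Y_{\theta_0,f}^2=E_{-\theta_0}\big[f(\tilde X)^2L_{-\theta_0}L_\theta\big],\qquad L_{-\theta_0}L_\theta=e^{\tilde X(\eta)-\|\theta\|^2+\|\eta\|^2/2}.$$
This proves (3.5).

An admissible $Y$ lies in $L^2(P_\theta)$ for some $\theta$, and hence in $L^{4/3}(Q)$. Put $g=|Y|/E|Y|$. Then $g\le|Y|$, and $h\mapsto E[gX(h)]$ is a bounded linear functional on $H$. Write it as $-\langle h,\theta_0\rangle$, and define $f$ by $g=Y_{\theta_0,f}$. Then $fQ$ is the law of $\tilde X$ under $gQ$, so it has mean zero. Its entropy is $E[g\log g]-\frac12\|\theta_0\|^2<\infty$. $\square$

The choice $f=1$ is the portfolio of [25] computed as if $\theta_0$ were the true premium. It has $R_f(\eta)=\frac12\|\eta\|^2$, so its total penalty in (3.5) is $\|\theta-\theta_0\|^2$. By (3.4), learning can remove at most half of this penalty. It remains to find out how small the function $R_f$ can be.

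## 4. Two General Gaussian Inequalities

For nonempty $S\subset H$ define the *Wills functional*
$$\mathcal W(S)=\sup_{F\subset S\text{ finite}}E\max_{s\in F}L_s\ \in[1,\infty].$$
It is monotone, translation invariant, and subadditive under unions. If $S$ is a compact convex set of finite dimension, then
$$\mathcal W(S)=\sum_{j\ge0}v_j(S),\qquad v_j(S)=V_j\big(S/\sqrt{2\pi}\big),\tag{4.1}$$
where the $V_j$ are the intrinsic volumes; see [17, Theorem 2.1].

**Lemma 4.1.** *If $f$ is centered and $F\subset H$ is finite and nonempty, then*
$$\log\mathcal W(\operatorname{conv}F)\le\kappa(f)+E\Big[f\max_{s\in F}X(s)\Big].$$

*Proof.* We use Fathi's inequality [8]. It states that if $\Gamma$ is the standard Gaussian measure on $R^n$, and $\nu,\pi$ are probability measures with $\nu$ of mean zero, then their quadratic Wasserstein distance satisfies
$$\tfrac12d_2(\nu,\pi)^2\le\mathrm{KL}(\nu\|\Gamma)+\mathrm{KL}(\pi\|\Gamma).$$

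Identify the span of $F$ with $R^n$, and let $\nu$ be the law of the corresponding coordinates of $X$ under $fQ$. Then $\nu$ has mean zero and $\mathrm{KL}(\nu\|\Gamma)\le\kappa(f)$. Put
$$\varphi(y)=\max_{s\in\operatorname{conv}F}\big(s'y-\tfrac12|s|^2\big),\qquad \mathcal W=\mathcal W(\operatorname{conv}F)=\int e^\varphi d\Gamma,\qquad\pi=e^\varphi\Gamma/\mathcal W.$$
For all $y,z$ we have $\varphi(y)\le\max_{s\in F}s'z+\frac12|y-z|^2$. Integrating against an optimal coupling of $\pi$ and $\nu$ gives
$$\int\varphi\,d\pi\le\int\max_{s\in F}s'z\,d\nu+\kappa(f)+\mathrm{KL}(\pi\|\Gamma).$$
Since $\mathrm{KL}(\pi\|\Gamma)=\int\varphi\,d\pi-\log\mathcal W$, the claim follows. $\square$

**Lemma 4.2.** *There is a universal $C_1\ge1$ with the following property. Let $S\subset H$ be convex with $0\in S$, and let $\log\mathcal W(S)\le\tau$ with $\tau\ge1$. Then every countable $D\subset S$ satisfies*
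$$Q\Big(\sup_{s\in D}|X(s)|\le C_1\tau\Big)\ge e^{-C_1\tau}.$$

*Proof.* By continuity of $Q$ from above, it suffices to treat a polytope $S\subset R^n$ containing $0$. Put $M=\max_{s\in S}|X(s)|$ and $d=\lceil\tau\rceil$. Let $B$ be the unit ball of $R^d$, let $\omega_j$ be the volume of the unit ball of $R^j$, and let $Z_j$ be a $j\times n$ matrix of independent standard normal variables. We use four classical facts.

(i) *Steiner and Kubota* [21]. For compact convex $K\subset R^d$,
$$\operatorname{vol}(K+B)=\omega_d\sum_{j=0}^d\binom dj\frac{E\operatorname{vol}_j(\Pi_jK)}{\omega_j},$$
where $\Pi_j$ projects onto a uniformly random $j$-dimensional subspace.

(ii) *Tsirelson* [22]; see also [17, (2.8)]. We have $E\operatorname{vol}_j(Z_jS)=j!\,\omega_jv_j(S)$.

(iii) *Rogers and Shephard* [20]. For a convex body $K\subset R^d$, $\operatorname{vol}(K-K)\le4^d\operatorname{vol}K$.

(iv) *Bourgain and Milman* [4]. There is a universal $c_0\in(0,1]$ such that every symmetric convex body $K\subset R^d$ and its polar satisfy $\operatorname{vol}K\cdot\operatorname{vol}K^\circ\ge c_0^d\omega_d^2$.

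Let $K=d^{-1}Z_dS+B$. In orthonormal coordinates on its range, $\Pi_jZ_d$ has the law of $Z_j$. Thus (i), (ii) and (4.1) give
$$E\operatorname{vol}K=\omega_d\sum_{j=0}^d\binom dj\frac{j!}{d^j}v_j(S)\le\omega_d\mathcal W(S)\le\omega_de^d.$$
Put $\varepsilon=c_0/(8e)$. By (iii), (iv) and Jensen's inequality,
$$E\operatorname{vol}(K-K)^\circ\ge(2\varepsilon)^d\omega_d.$$

The body $K-K$ contains $B$ and $\pm d^{-1}Z_dS$. Hence every $y$ in its polar satisfies $|y|\le1$ and $\max_{s\in S}|y'Z_ds|\le d$. For fixed $y$, this maximum has the law of $|y|M$. Treating $|y|\le\varepsilon$ and $|y|>\varepsilon$ separately, we find
$$E\operatorname{vol}(K-K)^\circ\le\omega_d\big(\varepsilon^d+Q(M\le d/\varepsilon)\big).$$
Therefore $Q(M\le d/\varepsilon)\ge\varepsilon^d$. Since $d\le2\tau$, we may take $C_1=2/\varepsilon$. $\square$

## 5. Solution to the Auxiliary Problem

Call $(S,\tau)$ a *learning plan* if $S\subset H$ is convex, $0\in S$, $1\le\tau<\infty$, and $\log\mathcal W(S)\le\tau$. Its *cost function* is
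$$\psi_{S,\tau}(\eta)=\inf_{\lambda\ge1}\big\{\lambda\tau+\operatorname{dist}(\eta,\lambda S)^2\big\}.\tag{5.1}$$
One may think of $S$ as the set of errors in the guess that the investor is prepared to correct, and of $\tau$ as the premium paid for that preparation.

**Theorem 5.1.** *There are universal constants $c,C>0$ for which the following hold.*

(a) *For every admissible portfolio and target there are $\theta_0\in H$ and a learning plan $(S,\tau)$ such that, for all $\theta\in H$,*
$$\log J(\theta)\ge-\|\theta\|^2+\tfrac12\|\theta-\theta_0\|^2+\big(c\,\psi_{S,\tau}(\theta-\theta_0)-1\big)^+.$$

(b) *For every target, every $\theta_0\in H$ and every learning plan $(S,\tau)$ there is an admissible portfolio such that, for all $\theta\in H$,*
$$\log J(\theta)\le-\|\theta\|^2+\tfrac12\|\theta-\theta_0\|^2+C\,\psi_{S,\tau}(\theta-\theta_0).$$

The first step is to show that a portfolio cannot do well at too many well-separated drifts.

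**Lemma 5.1.** *Let $f$ be centered and $a\ge1$. The set $K_a=\{\eta:R_f(\eta)\le a\}$ contains a subset of at most $e^{4a}$ points such that every point of $K_a$ is within distance $\sqrt{700a}$ of it.*

*Proof.* We may assume that $K_a$ is nonempty, so that $\kappa(f)\le a$ by (3.4). Put $N=\lceil e^{4a}\rceil$ and $\delta^2=128\log(2N)\le700a$. Suppose that $F\subset K_a$ consists of $N$ points at mutual distances at least $\delta$.

By Jensen's inequality and (3.4),
$$E\Big[f\max_{\eta\in F}X(\eta)\Big]\le2\log\sum_{\eta\in F}E\big[fe^{X(\eta)/2}\big]\le a+2\log N.$$
Applying Lemma 4.1 to the contracted set $F/4$ gives
$$\log\mathcal W(F/4)\le\tfrac54a+\tfrac12\log N.$$

On the other hand, distinct $s,s'\in F/4$ satisfy
$$P_s(L_{s'}\ge L_s)\le e^{-\|s-s'\|^2/8}\le\frac1{2N}.$$
Hence
$$\mathcal W(F/4)\ge\sum_{s\in F/4}P_s\big(L_s>L_{s'}\text{ for all }s'\ne s\big)\ge N/2.$$
Together the two bounds yield $\log N\le\frac52a+2\log2<4a$, a contradiction.

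A maximal $\delta$-separated subset of $K_a$ therefore has fewer than $N$ points, and it has the required property. $\square$

*Proof of Theorem 5.1.* (a) Take $\theta_0$ and $f$ from Lemma 3.1. Since $R_f\ge0$, it suffices to find a plan with $\psi_{S,\tau}\le C(1+R_f)$.

Put $a=1+\kappa(f)$. For $j\ge0$, let $F_j$ be the subset of $K_{2^ja}$ provided by Lemma 5.1. Define
$$D=\{0\}\cup\bigcup_{j\ge0}2^{-j}F_j,\qquad S=\operatorname{conv}D,\qquad U=\sup_{s\in D}X(s).$$
For $z\ge1$, Markov's inequality and (3.4) give
$$(fQ)(U>9a+2z)\le\sum_{j\ge0}\exp\Big\{2^j\Big(4a+\frac a2-\frac{9a+2z}2\Big)\Big\}=\sum_{j\ge0}e^{-2^jz}\le2e^{-z}.$$
Thus $E[fU]\le9a+4\le13a$. Every finite subset of $S$ lies in the convex hull of a finite subset of $D$. By Lemma 4.1, $\log\mathcal W(S)\le14a$, so $(S,\tau)$ is a learning plan with $\tau=14a$.

Let $R_f(\eta)<\infty$, and let $j\ge0$ be the least integer with $R_f(\eta)\le2^ja$. Then $2^ja\le2(1+R_f(\eta))$; for $j=0$ this follows from (3.4). Since $F_j\subset2^jS$, the choice $\lambda=2^j$ in (5.1) gives
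$$\psi_{S,\tau}(\eta)\le14\cdot2^ja+700\cdot2^ja\le1428\,(1+R_f(\eta)).$$

(b) Let $D$ be a countable dense subset of $S$, and set
$$A=\Big\{\sup_{s\in D}|X(s)|\le C_1\tau\Big\},\qquad f=\frac{1_A}{Q(A)}.$$
By Lemma 4.2, $Q(A)\ge e^{-C_1\tau}$.

Anderson's inequality [2] states that translating a centered Gaussian measure cannot increase the mass of a symmetric convex set. Applying it to finitely many of the constraints defining $A$ and passing to the limit, we get $P_w(A)\le Q(A)$ for all $w\in H$. So if $\eta=\lambda s+w$ with $\lambda\ge1$ and $s\in D$, then
$$E\big[f^2e^{X(\eta)}\big]\le\frac{e^{C_1\lambda\tau}\,e^{\|w\|^2/2}\,P_w(A)}{Q(A)^2}\le e^{2C_1\lambda\tau+\|w\|^2/2}.$$
Hence $R_f\le2C_1\psi_{S,\tau}$. The variable $Y_{\theta_0,f}$ has all moments and mean one under $Q$, so it is attained by an admissible portfolio. Now apply (3.5). $\square$

The terminal wealth in part (b) is
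$$x(T)=\gamma-(\gamma-\bar x)\,L_{-\theta_0}\,\frac{1_A(\tilde X)}{Q(A)}.\tag{5.2}$$
Its shortfall from the target is that of the classical portfolio for the guess $\theta_0$, multiplied by a normalized knock-out payoff. For $S=\{0\}$ we recover the solution of [25]. The theorem says that, up to constants in the third term, no other portfolios are needed.

## 6. Efficient Frontier

By (3.2), the portfolio (5.2) satisfies
$$1+k_\theta^2\ge\exp\Big\{\|\theta\|^2-\tfrac12\|\theta-\theta_0\|^2-C\psi_{S,\tau}(\theta-\theta_0)\Big\}\qquad\text{for all }\theta\in H.$$
We now determine the minimax frontier. For $\Theta\subset H$ let
$$\Psi(\Theta)=\inf_S\Big\{\log\mathcal W(S)+\sup_{\theta\in\Theta}\operatorname{dist}(\theta,S)^2\Big\},\tag{6.1}$$
where the infimum is over convex sets containing $0$.

**Theorem 6.1.** *For every symmetric $\Theta\subset H$ we have $1+\Lambda_A(\Theta)\asymp1+\Psi(\Theta)$. If $\Theta$ is balanced, then also*
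$$1+\Lambda(\Theta)\asymp1+\Psi(\Theta).$$
*The constants are universal, and infinite values are allowed.*

*Proof.* For the upper bound, apply Theorem 5.1(b) with $\theta_0=0$ and $\tau=1+\log\mathcal W(S)$, and take $\lambda=1$ in (5.1).

For the lower bound, let $a\ge1$ and suppose that an admissible $Y$ satisfies $\log E[Y^2e^{X(\theta)}]\le a$ on $\Theta$. Put
$$f(X)=\frac{|Y(X)|+|Y(-X)|}{2E|Y|}.$$
This density is centered. By convexity of the square and symmetry of $\Theta$,
$$\sup_\Theta R_f\le\sup_{\theta\in\Theta}\log E\big[Y^2e^{X(\theta)}\big]\le a.$$
In particular $\Lambda_A(\Theta)\ge0$, by (3.4). Since $R_f$ is convex,
$$\operatorname{conv}\Theta\subset K_a.\tag{6.2}$$
Let $F$ be the subset of $K_a$ from Lemma 5.1 and let $S=\operatorname{conv}(F\cup\{0\})$. Lemma 4.1 and (3.4) give
$$\log\mathcal W(S)\le a+2\log\big(1+e^{4a}e^{a/2}\big)\le12a.$$
Therefore $\Psi(\Theta)\le712a$. The assertion about $\Lambda$ now follows from Theorem 3.1. $\square$

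Thus, on a balanced set, formula (1.1) is replaced by the guarantee
$$1+k_\theta^2\ge\exp\big\{\tfrac12\|\theta\|^2-C(1+\Psi(\Theta))\big\},$$
and the loss term cannot be improved beyond universal constants.

Two simple bounds make (6.1) easy to use. Let $\Theta$ be symmetric and $K=\operatorname{conv}\Theta$. By (6.2) and Lemma 5.1,
$$1+\Lambda_A(\Theta)\ge c\inf_{\varepsilon>0}\{\varepsilon^2+\log N(K,\varepsilon)\}.\tag{6.3}$$
Conversely, suppose that $K$ lies within distance $\varepsilon$ of an $n$-dimensional subspace, and let $S$ be its projection onto that subspace. Then $S$ is covered by $N(K,\varepsilon)$ balls of radius $\varepsilon$ in the subspace. By Gaussian concentration, each of them has Wills functional at most $e^{\varepsilon\sqrt n+\varepsilon^2/2}$. Hence
$$\Psi(\Theta)\le\log N(K,\varepsilon)+\tfrac12n+2\varepsilon^2.\tag{6.4}$$

We also record a direct bound for finite $F\subset\Theta$. With $M=|F|^{-1}\sum_{s\in F}e^{X(s)}$, the inequality $1\le E[Y^2M]\,E[1/M]$ gives
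$$\Lambda_A(\Theta)\ge-\log E\exp\Big\{-\max_{s\in F}X(s)\Big\}-\log|F|.\tag{6.5}$$

**Example 6.1 (constant premia).** Let $\Theta$ consist of the constant functions with $|\theta|\le a$. This is an $m$-dimensional ball of radius $a\sqrt T$, whose covering numbers lie between $(a\sqrt T/\varepsilon)^m$ and $(1+2a\sqrt T/\varepsilon)^m$. Use (6.4) with $n=m$ and $\varepsilon=\sqrt m$ if $a^2T>m$, and with $n=0$ and $\varepsilon=a\sqrt T$ otherwise. Together with (6.3) this gives
$$1+\Lambda(\Theta)\asymp1+m\log(1+a^2T/m).$$

**Example 6.2 (slowly varying premia).** Let $m=1$ and $\theta(t)=\phi(t/T)$, where $|\phi|\le1$ and $|\phi(y)-\phi(z)|\le|y-z|^\alpha$ for a fixed $\alpha\in(0,1]$. For small $\varepsilon/\sqrt T$, the entropy $\log N(\Theta,\varepsilon)$ has the classical order $(\sqrt T/\varepsilon)^{1/\alpha}$ [11], [5]. Step functions with $n$ equal steps approximate $\Theta$ within $\sqrt Tn^{-\alpha}$. By (6.3) and (6.4), $\Lambda(\Theta)$ has order $T^{1/(2\alpha+1)}$ as $T\to\infty$.

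**Example 6.3 (a premium that disappears).** Let $m=1$, fix $a>0$, and let
$$\Theta=\{\beta1_{[0,s]}:|\beta|\le a,\ 0\le s\le T\}.$$
We claim that, as $T\to\infty$,
$$\Lambda_A(\Theta)=\tfrac32\big(\pi^2a^2T/4\big)^{1/3}+O(\log T).\tag{6.6}$$

The leading term is $v=\min_{w>0}\{aw+\pi^2T/(8w^2)\}$. Put $X^*=\max_{t\le T}|X_t|$ and recall the classical bounds
$$e^{-\pi^2T/(8w^2)}\le Q(X^*\le w)\le\tfrac4\pi e^{-\pi^2T/(8w^2)}.$$
The choice $Y=1_{\{X^*\le w\}}/Q(X^*\le w)$ gives $\Lambda_A\le v$. In the other direction, splitting the following integral at $aw=v$ yields
$$Ee^{-aX^*}=\int_0^\infty ae^{-aw}Q(X^*\le w)\,dw\le\tfrac4\pi(1+v)e^{-v}.$$
Divide $[0,T]$ into $\lceil T\rceil$ equal intervals with endpoints $t_j$. Then $X^*\le\max_j|X_{t_j}|+\Delta$, where $\Delta$ is the largest absolute value of the Brownian bridges between grid points. The variable $\Delta$ is independent of the $X_{t_j}$, and $E\Delta=O(\sqrt{\log T})$. By Jensen's inequality,
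$$Ee^{-a\max_j|X_{t_j}|}\le e^{aE\Delta}\,Ee^{-aX^*}.$$
Now (6.5) with $F=\{\pm a1_{[0,t_j]}\}$ proves (6.6). By Theorem 3.1, $\Lambda(\Theta)$ has order $T^{1/3}$.

An investor with logarithmic utility fares much better. She can divide her capital equally among the growth-optimal portfolios of a $1$-net of $\Theta$, whose size is polynomial in $T$, and lose only $O(\log T)$ in expected log wealth. The mean-variance investor cannot do this, because by (6.2) she must pay for the whole convex hull.

**Example 6.4 (neither coding regret gives the answer).** For $K=\operatorname{conv}\Theta$, the pathwise coding regret is $\log\mathcal W(K)$. The expected coding regret is at most the infimum in (6.3), as one sees by mixing over a net. Neither quantity can replace $\Psi$.

For the unit ball of $H$ we have $\mathcal W=\infty$, whereas $\Psi\le1$.

For the second quantity we use a weighted tree, of the kind studied in [14], [15]. Let $p$ be a large integer and $n=4^p$. Below the root the levels are numbered $j=p,\dots,2p$, and each vertex on the level preceding $j$ has $\lceil e^{2^j}\rceil$ children. Level $j$ then has at most $\exp(2^{j+2})$ vertices. Attach orthonormal functions $e_v\in H$ to the vertices, and let $F$ consist of the vectors
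$$\pm\sum_{j=p}^{2p}n2^{-j/2}e_{v_j}$$
along all paths $(v_j)$ from the root to a leaf. Put $\Theta=[-1,1]F$, and note that $\log|F|\le4n+1$.

At each level choose the child with the largest value of $X(e_v)$. For large $p$, this value is below $2^{j/2}$ with probability at most $\exp(-e^{\sqrt n/4})$. Hence $\max_FX(s)\ge(p+1)n$ outside an event of probability at most $e^{-(p+1)n}$. By (6.5) and Theorem 3.1,
$$\Lambda(\Theta)\ge c\,n\log n.$$

We now cover $K$. Each of its points is a difference of two vectors of the form $\sum_vn2^{-j(v)/2}q_ve_v$. Here $j(v)$ is the level of $v$, and $q_v$ is the mass that some subprobability measure gives to the paths through $v$. The numbers $z_v=nq_v2^{-j(v)}$ decrease by a factor of at least two at each step along a path. Summing geometric series along paths gives
$$\sum_{z_v\ge1}2^{j(v)}=n\sum_{z_v\ge1}\frac{q_v}{z_v}\le2n,\qquad\sum_{z_v<1}n^22^{-j(v)}q_v^2=n\sum_{z_v<1}q_vz_v\le2n.$$
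Discard the coordinates with $z_v<1$ and round the others to integers. The squared error is at most $4n$. A retained vertex and its rounded coordinate can be specified with $O(2^{j(v)})$ bits, so $O(n)$ bits suffice in total. Thus $\log N(K,4\sqrt n)=O(n)$, and the infimum in (6.3) is only $O(n)$.

## 7. Concluding Remarks

For unknown deterministic drifts, this paper describes the attainable costs of the quadratic problem underlying the mean-variance frontier. Up to universal constants in the learning term, an investor chooses only two things: a guess, and a convex set of errors to be corrected. The resulting portfolio is the classical one combined with a knock-out payoff. On balanced sets of drifts, the same description determines the minimax price of risk.

The results have three main limitations. First, the constants are large and have not been optimized, so the bounds are most informative when the learning cost is small compared with $\|\theta\|^2$. Second, the lower bound for arbitrary guesses and all drifts concerns a fixed target; for the price of risk itself it is proved in minimax form on balanced sets. Third, as in [25], wealth is not required to stay nonnegative, and the portfolio (5.2) can lose heavily on a rare event. Portfolio constraints, drifts that depend on the price path, and the random coefficients of [19] remain to be treated.

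## References

1. Alonso-Gutiérrez D, Hernández Cifre MA, Yepes Nicolás J (2021) Further inequalities for the (generalized) Wills functional. Commun Contemp Math 23
2. Anderson TW (1955) The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. Proc Amer Math Soc 6: 170–176
3. Bäuerle N, MacKay A (2026) Mean-variance optimization in ambiguous financial markets with learning. arXiv:2606.11318
4. Bourgain J, Milman VD (1987) New volume ratio properties for convex symmetric bodies in $R^n$. Invent Math 88: 319–340
5. Clements GF (1963) Entropies of several sets of real valued functions. Pacific J Math 13: 1085–1095
6. Cover TM (1991) Universal portfolios. Math Finance 1: 1–29
7. De Franco C, Nicolle J, Pham H (2019) Bayesian learning for the Markowitz portfolio selection problem. Int J Theor Appl Finance 22
8. Fathi M (2018) A sharp symmetrized form of Talagrand's transport-entropy inequality for the Gaussian measure. Electron Commun Probab 23; arXiv:1806.06389
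9. Huang Y, Jia Y, Zhou XY (to appear) Mean-variance portfolio selection by continuous-time reinforcement learning: algorithms, regret analysis, and empirical study. Management Sci; arXiv:2412.16175
10. Jin H, Zhou XY (2015) Continuous-time portfolio selection under ambiguity. Math Control Relat Fields 5: 475–488
11. Kolmogorov AN, Tikhomirov VM (1959) ε-entropy and ε-capacity of sets in function spaces. Uspekhi Mat Nauk 14(2): 3–86
12. Kuelbs J, Li WV (1993) Metric entropy and the small ball problem for Gaussian measures. J Funct Anal 116: 133–157
13. Li D, Ng WL (2000) Optimal dynamic portfolio selection: multiperiod mean-variance formulation. Math Finance 10: 387–406
14. Lifshits MA (2012) Bounds for entropy numbers for some critical operators. Trans Amer Math Soc 364: 1797–1813
15. Lifshits MA, Linde W (2011) Compactness properties of weighted summation operators on trees: the critical case. Studia Math 206: 75–96
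16. Merton RC (1980) On estimating the expected return on the market: an exploratory investigation. J Financial Econom 8: 323–361
17. Mourtada J (2023) Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279
18. Mourtada J (2026) Quantitative characterization of Gaussian small ball probabilities. arXiv:2611.17071
19. Lim AEB, Zhou XY (2002) Mean-variance portfolio selection with random parameters in a complete market. Math Oper Res 27: 101–120
20. Rogers CA, Shephard GC (1957) The difference body of a convex body. Arch Math 8: 220–233
21. Schneider R (2014) Convex Bodies: The Brunn–Minkowski Theory, 2nd edn. Cambridge University Press, Cambridge
22. Tsirelson BS (1986) A geometric approach to maximum likelihood estimation for infinite-dimensional Gaussian location, II. Theory Probab Appl 30: 820–828
23. Wang H, Zhou XY (2020) Continuous-time mean-variance portfolio selection: a reinforcement learning framework. Math Finance 30: 1273–1308
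24. Xiong J, Zhou XY (2007) Mean-variance portfolio selection under partial information. SIAM J Control Optim 46: 156–175
25. Zhou XY, Li D (2000) Continuous-time mean-variance portfolio selection: a stochastic LQ framework. Appl Math Optim 42: 19–33
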